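\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{mdl}{Model}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}\newcommand{\G}{\mathbf{G}}\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}\newcommand{\M}{\mathbf{M}}\newcommand{\Pj}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}\newcommand{\R}{\mathbf{R}}\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}\newcommand{\one}{\mathbf{1}}
\newcommand{\Yh}{\widehat{\Y}}\newcommand{\Yt}{\widetilde{\Y}}\newcommand{\Ys}{\Y^{*}}
\newcommand{\Wo}{\W^{\mathrm{out}}}\newcommand{\Lap}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\eps}{\epsilon}\newcommand{\ind}{\mathbb{I}}
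\newcommand{\SNR}{\mathrm{SNR}}\newcommand{\mis}{\mathrm{mis}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\logit}{logit}

\title{Optimal error exponents of SDP for block models:\\ Beyond balanced clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fei and Chen proved that a standard semidefinite program (SDP) estimates the equal-sized
clusters of a Stochastic Block Model with exponentially small error, up to an unspecified
constant in the exponent. We remove all assumptions on the cluster sizes and obtain the
optimal constant. Our estimator is a new SDP in which the graph appears only through a
Laplacian constraint. Given a cutoff above the Kesten--Stigum scale, it estimates the clusters
larger than the cutoff. A cluster of size $\ell$ adds $\ell^2\exp[-(1-o(1))\ell D^*]$ to the
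error bound, where $D^*$ is the Chernoff information between the two edge distributions.
Clusters below the cutoff add nothing, however many there are. No estimator has a better
exponent. The bound covers bounded degrees and any ratio of edge probabilities, and it
withstands an adaptive monotone adversary who may also rewrite the small clusters. For the
standard SDP we find the exact exponent in the balanced model, and we show that small clusters
can reduce its rate to a polynomial one.
\end{abstract}

\section{Introduction}

The Stochastic Block Model (SBM) \cite{HLL} hides a partition of $n$ nodes in a random graph.
Two nodes are joined with probability $p$ when they share a cluster and with probability $q<p$
when they do not. Write $\A$ for the adjacency matrix, and let $Y^*_{ij}\in\{0,1\}$ indicate
whether $i$ and $j$ share a cluster. The standard SDP for estimating $\Ys$ is
\begin{equation}\label{eq:std}
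\Yt\in\argmax\big\{\ip{\A-\tau\J}{\Y}:\ \Y\succeq0,\ 0\le\Y\le\J,\ Y_{ii}=1\ \forall i\big\},
\end{equation}
where $\J$ is the all-one matrix. Take $k$ clusters of equal size, $q\asymp p$ and
$\tau=\frac{p+q}{2}$, and put $s=(p-q)^2/(\frac1kp+(1-\frac1k)q)$. Fei and Chen
\cite[Theorem 1]{FC} proved that, with high probability,
\begin{equation}\label{eq:FC}
\frac{\|\Yt-\Ys\|_1}{\|\Ys\|_1}\lesssim\exp\Big[-\frac{sn}{C_ek}\Big]
\qquad\text{whenever } s\gtrsim\frac{k^2}{n},
\end{equation}
for some constant $C_e$. They remark that unequal sizes are allowed if $n/k$ is replaced by the
smallest size. One small cluster is therefore enough to violate the hypothesis. This paper asks
whether an exponential rate is possible for an arbitrary partition, and what the right exponent
is.

Let the clusters have arbitrary sizes $\ell_1,\dots,\ell_k$, singletons included. Fix a cutoff
$L$ and set
\[
\SNR_L:=\frac{L^2(p-q)^2}{nq+Lp}.
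\]
For $L=n/k$ this is $sn/k^2$ up to a factor of two. We construct an SDP whose solution is close
to one on the blocks of the clusters slightly larger than $L$, and close to zero between
clusters and on the clusters smaller than $L$. Its $\ell_1$ error $\gamma$ decays exponentially
as soon as $\SNR_L$ exceeds a universal constant, and as $\SNR_L\to\infty$,
\begin{equation}\label{eq:informal}
\E\gamma\le\sum_{a:\,\ell_a\ge L}\ell_a^2\exp\big[-(1-o(1))\,\ell_aD^*\big]+\frac{3}{n^2}
\end{equation}
(Theorem~\ref{thm:main}). Here $D^*$ is the Chernoff information between $\mathrm{Bern}(p)$ and
$\mathrm{Bern}(q)$. Neither the hypothesis nor the bound involves the small clusters. We need no
gap in the sizes, no knowledge of $k$, and no lower bound on $q/p$. An adversary who has seen the
graph may add edges inside clusters, delete edges between them, and rewrite the inside of every
small cluster. A simple rounding transfers the bound to misclassified nodes
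(Theorem~\ref{thm:round}), and the exponent in \eqref{eq:informal} cannot be improved by any
estimator (Theorem~\ref{thm:lower}).

The same analysis sharpens \eqref{eq:FC} for the standard program itself. In the balanced model
with $p\le\frac12$ and $sn/k^2\to\infty$, its expected relative error is exactly
$\exp[-(1+o(1))\frac nkD(\frac{p+q}{2}\|p)]$, where $D$ is the Kullback--Leibler divergence
(Theorem~\ref{thm:std}). In sparse graphs with $q/p\to1$, this corresponds to $C_e=8$. For
\eqref{eq:informal}, however, a different program is needed: with singletons present, the error
of \eqref{eq:std} can decay only polynomially (Proposition~\ref{prop:fail}).

\subsection{Technical highlights}

The objective of \eqref{eq:std} rewards every edge, so a node in a large cluster gains by leaning
toward a neighbor that has nothing to lose. We move the graph out of the objective. Our program
rewards size alone, and a semidefinite constraint demands that each selected set be well
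connected.

The proof has two halves. First, \emph{every} feasible matrix has little mass between clusters
(Proposition~\ref{prop:cross}). This step looks only at edges between clusters, which is why the
inside of a small cluster may be arbitrary. Second, each large cluster has a well-connected core
that misses few of its nodes (Proposition~\ref{prop:core}). Both halves lose only a multiple of
the (weighted) number of nodes that fail, or nearly fail, a test comparing their edge count into
a cluster of size $\ell$ with $\tau\ell$. The error exponent of this test is then the exponent of
the SDP.

\subsection{Related work}

Gu\'edon and Vershynin \cite{GV} obtained polynomial error rates for SDP at bounded degree.
Exponential rates appear in \cite{FC,GiV}, under conditions that involve the smallest cluster.
For nearly balanced clusters the minimax rate is due to Zhang and Zhou \cite{ZZ}, and efficient
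methods attain it in \cite{GMZZ,FC2,DHLSS}. Exact recovery of large clusters among small ones is
studied in \cite{ACX,MPZ,ZC}. Section~\ref{sec:compare} compares these results with ours. The
monotone adversary is that of \cite{FK}, and arbitrary edge errors are considered in \cite{MMV}.

Several ingredients are borrowed. We split a feasible matrix along the column space of $\Ys$ and
its complement as in \cite{FC}. A trace penalty suppresses small clusters in \cite{ACX,ZC}.
Triangle inequalities for squared distances come from graph partitioning \cite{ARV,BFK}.
Maximizing a sum of entries under constraints imposed by the graph is familiar from planted
cliques and independent sets \cite{AV,MMT}. Peeling a sparse random graph down to a core goes back
to \cite{AK}, and we handle high degrees with the decomposition of Le, Levina and Vershynin
\cite{LLV}. The one-node test behind $D^*$ also governs the recovery of a single hidden community
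\cite{HWX}, and our lower bound follows the reduction to testing in \cite{ZZ}.

\subsection{Notations}

For a matrix $\M$, let $\|\M\|_1=\sum_{i,j}|M_{ij}|$, let $\op{\M}$ be the spectral norm, and let
$M(i,S)=\sum_{j\in S}M_{ij}$. The principal submatrix on $S$ is $\M_S$, and $\one_S$ is the
indicator vector of $S$. The symbols $\circ$ and $\le$ act entrywise. The Laplacian of a symmetric
matrix is $\Lap(\M)=\mathrm{diag}(\M\one)-\M$, so that
$x^\top\Lap(\M)x=\sum_{i<j}M_{ij}(x_i-x_j)^2$. We write $i\sim j$ if $i$ and $j$ share a cluster.
Sums over $i\sim j$ or $i\not\sim j$ run over ordered pairs. Finally $x_+=\max(x,0)$,
$\logit x=\log\frac{x}{1-x}$, and $D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.

\section{Problem setup}

\subsection{The block model with arbitrary cluster sizes}

Let $C_1,\dots,C_k$ be any partition of $[n]$, with $\ell_a=|C_a|$, and let $1\le L\le n$.

\begin{mdl}[SBM]\label{mdl:sbm}
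The matrix $\A^0$ is symmetric with zero diagonal. Its entries above the diagonal are independent,
with law $\mathrm{Bern}(p)$ if $i\sim j$ and $\mathrm{Bern}(q)$ otherwise. We observe $\A=\A^0$.
\end{mdl}

\begin{mdl}[Adversarial SBM]\label{mdl:adv}
An adversary who knows the partition and $\A^0$ chooses the observed adjacency matrix $\A$. For all
but at most $m$ \emph{exceptional} pairs $\{i,j\}$, it must satisfy $A_{ij}\le A^0_{ij}$ if
$i\not\sim j$, and $A_{ij}\ge A^0_{ij}$ if $i$ and $j$ share a cluster of size at least $L$.
\end{mdl}

Throughout, $0<q<p<1$ and $\Delta:=p-q\le\frac12$. Other values reduce to these by monotonicity: if
$q\le q'<p'\le p$, then a coupling makes the $(p,q)$ model an instance of Model~\ref{mdl:adv} with
parameters $(p',q')$.

\subsection{A semidefinite program with a connectivity constraint}

Fix a tolerance $\eps$ and a threshold $\tau$ with
\begin{equation}\label{eq:param}
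0<\eps\le\tfrac1{10},\qquad h:=\eps\Delta,\qquad q+5h\le\tau\le p-5h,
\end{equation}
and put $\kappa=(1+\eps)L$. Our estimator is any solution of
\begin{equation}\label{eq:sdp}
\begin{aligned}
\Yh\in\argmax_{\Y}\quad&\ip{\J-\kappa\I}{\Y}\\
\text{s.t.}\quad&\Y\succeq0,\qquad 0\le Y_{ij}\le Y_{ii}\le1\quad\forall i,j,\\
&Y_{ij}+Y_{iu}\le Y_{ii}+Y_{ju}\quad\forall i,j,u,\\
&\Lap\big((\A-\tau\J)\circ\Y\big)\succeq0.
\end{aligned}
\end{equation}
Suppose $\Y=\sum_S\one_S\one_S^\top$ for a family of disjoint sets $S$. Then the objective is
$\sum_S|S|(|S|-\kappa)$, and $\Y$ is feasible exactly when every $S$ satisfies
\begin{equation}\label{eq:conn}
x^\top\Lap(\A_S)x\ge\tau|S|\,\|x\|^2\qquad\text{for all }x\in\mathbb R^S\text{ with }
\textstyle\sum_ix_i=0.
\end{equation}
The program has polynomial size.\footnote{Approximate solutions suffice. If the last constraint is
weakened to $\succeq-\omega\I$, the feasible set has an interior point, and the objective can be
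maximized to within $\omega$ in time polynomial in $n$ and $\log(1/\omega)$. The proof of
Theorem~\ref{thm:main} then goes through with $m+n\omega$ in place of $m$.}

Call $C_a$ \emph{small} if $\ell_a<L$, \emph{large} if $\ell_a\ge(1+2\eps)L$, and \emph{borderline}
otherwise. Let $\cB=\{a:\ell_a\ge L\}$. We measure the error by
\[
\gamma:=\min_z\Big\|\Yh-\sum_az_a\one_{C_a}\one_{C_a}^\top\Big\|_1,
\]
where $z_a=1$ for large clusters, $z_a=0$ for small ones, and $z_a$ ranges over $[0,1]$ for
borderline ones. If every cluster is large, then $\gamma=\|\Yh-\Ys\|_1$. In general
$\gamma\ge\sum_{a\text{ large}}\gamma_a$, where
$\gamma_a:=\sum_{i\in C_a}\sum_{j\in[n]}|\widehat Y_{ij}-Y^*_{ij}|$.

\subsection{Explicit clustering by disjoint balls}\label{sec:round}

Let $B(i,t)=\{j:1-\widehat Y_{ij}\le t\}$. Scan the nodes in non-increasing order of
$|B(i,\frac16)|$, and keep $B(i,\frac13)$ if it is disjoint from all the sets kept earlier. The kept
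sets are the estimated clusters. For any family of disjoint estimated clusters, let $\mis_a$ be the
minimum of $|\widehat C\,\triangle\,C_a|$ over the members $\widehat C$ of the family and
$\widehat C=\emptyset$.

\section{Main results}

Section~\ref{sec:general} treats the program \eqref{eq:sdp}, and Section~\ref{sec:std} returns to the
standard program. The exponent we achieve is
\[
I_\tau:=(1-\eps)\min\big\{D(\tau+4h\|p),\ D(\tau-4h\|q)\big\}.
\]
The Chernoff information is $D^*=D(\tau^*\|p)=D(\tau^*\|q)$, where $\tau^*\in(q,p)$ is the point at
which the two divergences agree. The next lemma, proved in Appendix~\ref{app:exp}, compares the two.

\begin{lem}\label{lem:exp}
Under \eqref{eq:param}, $(1-\eps)h^2/(2p)\le I_\tau\le2p$. The choice
$\tau=(1-10\eps)\tau^*+5\eps(p+q)$ satisfies \eqref{eq:param} and gives
$I_\tau\ge\big(1-10\eps\log\frac1\eps\big)D^*$.
\end{lem}

\subsection{Error rates for arbitrary cluster sizes}\label{sec:general}

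\begin{thm}[Error Rate]\label{thm:main}
There is a universal constant $K$ with the following property. Assume Model~\ref{mdl:adv},
\eqref{eq:param} and
\begin{equation}\label{eq:snr}
\SNR_L\ge K\eps^{-4}.
\end{equation}
Then
\[
\E\gamma\le\sum_{a\in\cB}\ell_a^2e^{-\ell_aI_\tau}+\frac{2000\,m}{\eps^3\Delta}+\frac3{n^2}.
\]
Moreover, for each $r>0$, with probability at least $1-L^{-r}-6nL^{-5}-ne^{-\eps^2\sqrt L/4000}$,
\[
\gamma\le\sum_{a\in\cB}\ell_a^2e^{-\ell_aI_\tau/(1+2r)}+\frac{2000\,m}{\eps^3\Delta}.
\]
\end{thm}

The proof is in Section~\ref{sec:proof}. Taking $m=0$, $\eps=(K/\SNR_L)^{1/4}$ and $\tau$ as in
Lemma~\ref{lem:exp} gives \eqref{eq:informal}. Rounding costs only a constant factor, as we prove in
Appendix~\ref{app:round}.

\begin{thm}[Clustering Error]\label{thm:round}
The clusters of Section~\ref{sec:round} satisfy $\ell_a\mis_a\le24\gamma_a$ for every $a$. Hence both
bounds of Theorem~\ref{thm:main} hold for $\frac1{24}\sum_{a\text{ large}}\ell_a\mis_a$.
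\end{thm}

\subsubsection{Consequences and optimality}

Take $m=0$ in the following examples.
\begin{itemize}
\item \textbf{Balanced clusters.} Let $q\asymp p$, $\eps=\frac1{10}$, $L=\frac{n}{1.2k}$ and $r=2$.
Condition \eqref{eq:snr} becomes $s\gtrsim k^2/n$, which forces $L\gtrsim\sqrt n$. Since
$I_\tau\gtrsim s$, the matrix $\Yh$ satisfies \eqref{eq:FC} with probability $1-O(1/n)$.
\item \textbf{Bounded degrees.} Let $p=\alpha/n$ and $q=\beta/n$. All clusters with at least $\delta n$
nodes are estimated at an exponential rate once $\delta^2(\alpha-\beta)^2\gtrsim\beta+\delta\alpha$,
however the remaining nodes are partitioned.
\item \textbf{Larger clusters.} The sum in Theorem~\ref{thm:main} is at most $nLe^{-LI_\tau}$, and $L$
may be raised freely. With $L=\ell_a/(1+2\eps)$, the exponent for $C_a$ is set by its own size.
\end{itemize}

The following lower bound, proved in Appendix~\ref{app:lower}, holds for every profile of sizes and
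needs no adversary.

\begin{thm}[Lower Bound]\label{thm:lower}
Let $p\le\frac12$ and $0<\eps\le\frac1{10}$, and let $n_1,\dots,n_g\ge3$ be integers with
$\sum_a\lceil(1+\eps)n_a\rceil\le n$. Consider Model~\ref{mdl:sbm} over the partitions made of
singletons and of clusters $C_1,\dots,C_g$ with $n_a\le\ell_a\le\lceil(1+\eps)n_a\rceil$. For every
matrix estimator, one of these partitions has
\[
\E\sum_{a\le g}\gamma_a\ge\frac{\eps}{16}\sum_{a\le g}n_a^2
\exp\Big[-(1+\eps)n_aD^*-5\sqrt{n_aD^*}\Big].
\]
The same holds for $\E\sum_{a\le g}\ell_a\mis_a$ and every estimator that outputs disjoint sets.
\end{thm}

Thus the sum in \eqref{eq:informal} is optimal up to the $o(1)$ in the exponents. For fixed $\eps$,
condition \eqref{eq:snr} is a constant multiple of the Kesten--Stigum threshold for $n/L$ equal
clusters. We have not optimized $K$ or the power of $\eps$.

\subsubsection{Comparison with existing results}\label{sec:compare}

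The closest work on small clusters is by Zurek and Chen \cite{ZC}, who removed the size gap required
in \cite{ACX}; see \cite{MPZ} for a spectral method. They prove that a trace-penalized SDP exactly
recovers the clusters with $\ell_a^2\Delta^2\gtrsim np\log n$, against a monotone adversary who may
not touch the inside of small clusters. This requires at least logarithmic degrees and gives no error
rate where exact recovery is impossible. The bound of \cite{GV} allows both small clusters and bounded
degrees, but it decays polynomially. We know of no earlier exponential rate for arbitrary partitions.

If all clusters are \emph{known} to have nearly equal size, the optimal exponent is the R\'enyi
divergence of order $\frac12$, which lies between $D^*$ and $2D^*$ \cite{ZZ}. It is attained by an SDP
for $k=2$ and $q\asymp p$ \cite{FC2}, and by a multi-stage algorithm when
$n(\sqrt p-\sqrt q)^2\gtrsim k^2\log k$ \cite{DHLSS}. We do not improve on the exponent for that smaller
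class. Theorem~\ref{thm:lower} shows that it drops to $D^*$ once a node may lie outside all large
clusters.

\subsection{The standard SDP}\label{sec:std}

Our next theorem, proved in Section~\ref{sec:proofstd}, concerns the estimator of \cite{FC} itself.

\begin{thm}[Exponent of the Standard SDP]\label{thm:std}
Let $\Yt$ be any solution of \eqref{eq:std}.
\begin{enumerate}
\item[(a)] Assume Model~\ref{mdl:adv} with $m=0$, \eqref{eq:param} and \eqref{eq:snr}. If no cluster is
small, then $\E\|\Yt-\Ys\|_1\le nLe^{-LI_\tau}$.
\item[(b)] Assume Model~\ref{mdl:sbm} with all clusters of size $\ell$, $p\le\frac12$ and
$\tau=\frac{p+q}2$. If $\SNR_\ell\to\infty$, then
\[
\frac{\E\|\Yt-\Ys\|_1}{\|\Ys\|_1}=\exp\Big[-(1+o(1))\,\ell\,D\big(\tfrac{p+q}2\,\big\|\,p\big)\Big].
\]
\end{enumerate}
\end{thm}

If $p\to0$ and $q/p\to1$, then $D(\frac{p+q}2\|p)=(1+o(1))s/8$. Guo, Fang and Lu \cite{GFL} recently
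found the exact exponent of a different program, with row-sum constraints, for $k\asymp\log n$ equal
clusters and $p,q\asymp\ell^{-1}\log\ell$. There $\SNR_\ell$ stays bounded, and a spectral correction
enters the exponent.

Part (a) has no analogue when small clusters are present (Appendix~\ref{app:fail}).

\begin{prop}\label{prop:fail}
Consider Model~\ref{mdl:sbm} with one cluster $C$ of size $n/2$, with $n/2$ singletons, and with
$q=2/n$ and $p=\alpha/n$, where $4\le\alpha\le n/2$. For every $\tau\in[q,p]$,
\[
\E\sum_{i,j\in C}|\widetilde Y_{ij}-Y^*_{ij}|\ge c\,n^2/\alpha^2
\]
with a universal constant $c>0$.
\end{prop}

For a large constant $\alpha$, Theorem~\ref{thm:main} with $L=n/3$ gives error $n^2e^{-\Omega(\alpha)}$ on
the same graph.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Randomness enters only through two lemmas, both proved in Appendix~\ref{app:tech}. Let
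$\W=\A^0-\E\A^0$. For $a\in\cB$ and $i\in[n]$, define
\begin{equation}\label{eq:zeta}
\zeta_{ia}=\frac1{h\ell_a}\cdot
\begin{cases}
\big[-W(i,C_a)-(p-\tau-4h)\ell_a\big]_+,& i\in C_a,\\[2pt]
\big[W(i,C_a)-(\tau-q-4h)\ell_a\big]_+,& i\notin C_a.
\end{cases}
\end{equation}
The sum $N_a=\sum_i\zeta_{ia}$ is a weighted count of the nodes whose number of edges into $C_a$ is
misleading. Put $\Xi=\sum_{a\in\cB}\ell_aN_a+m/h$.

\begin{lem}\label{lem:tail}
For $a\in\cB$, we have $\E N_a\le\log\E e^{N_a}\le\frac{\eps^2}{4000}\ell_ae^{-\ell_aI_\tau}$.
\end{lem}

\begin{lem}\label{lem:dec}
There is a universal constant $C_0\ge1$ as follows. Let $\M$ be the adjacency matrix of a graph on $n'$
nodes whose edges are independent with probabilities at most $d/n'$, where $d\ge1$. With probability at
least $1-3(n')^{-4}e^{-d}$, we can write $\M-\E\M=\W_0+\R+\R^\top$, where $\op{\W_0}\le C_0\sqrt d$,
$\R\ge0$, $\R+\R^\top\le\M$, and each row of $\R$ sums to at most $C_0$.
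\end{lem}

We set $K=2\cdot10^4C_0^2$. Let $\Omega_0$ be the event of Lemma~\ref{lem:dec} for the edges of $\A^0$
between clusters, with $n'=n$ and $d=nq+2Lp$. From now on $d$ denotes this value. For $a\in\cB$, let
$\Omega_a$ be the corresponding event for $\A^0_{C_a}$, with parameter $2p\ell_a$.

Write a matrix $\Y\succeq0$ as the Gram matrix of vectors $v_1,\dots,v_n$. Let $\bar v_a$ be the average
of $v_i$ over $C_a$ if $a\in\cB$, and let $\bar v_a=0$ otherwise. For $i\in C_a$ put $w_i=v_i-\bar v_a$,
and define
\[
V_a=\sum_{i\in C_a}\|w_i\|^2,\qquad V=\sum_aV_a,\qquad \Gamma=\sum_{i\not\sim j}Y_{ij}.
\]
The next three statements are proved in the subsections below.

\begin{fact}\label{fact:tri}
If $\Y$ is feasible for \eqref{eq:sdp}, there are numbers $t_i$ with $\sum_{i\in C_a}t_i\le2V_a$ for all
$a$, such that $|\ip{w_i}{w_j}|\le t_i$ and $|\ip{w_i}{v_j}|\le t_i$ for all $i,j$.
\end{fact}

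\begin{prop}\label{prop:cross}
On $\Omega_0$, every $\Y$ that is feasible for \eqref{eq:sdp} satisfies $\Gamma\le\frac\eps3LV+\Xi$.
\end{prop}

\begin{prop}\label{prop:core}
Let $a\in\cB$, and let $m_a$ be the number of exceptional pairs inside $C_a$. On $\Omega_a$, some
(possibly empty) set $S_a\subseteq C_a$ satisfies \eqref{eq:conn} and
$\ell_a(\ell_a-|S_a|)\le\frac{64}{\eps}(\ell_aN_a+m_a/h)$.
\end{prop}

We now deduce the theorem. Work on $\Omega_0$, and set $S_a=\emptyset$ if $\Omega_a$ fails. Let
\[
\Upsilon=\sum_{a\in\cB}\ell_a^2\,\ind(\Omega_a^c),\qquad
U=\sum_{a\in\cB}\ell_a(\ell_a-|S_a|)\le\frac{64}\eps\Xi+\Upsilon,\qquad
f^*=\sum_a\ell_a(\ell_a-\kappa)_+.
\]
The matrix $\sum_{a:\ell_a>\kappa}\one_{S_a}\one_{S_a}^\top$ is feasible. Its objective value is at least
$f^*-2U$, because $\ell(\ell-\kappa)-x(x-\kappa)\le2\ell(\ell-x)$ for $0\le x\le\ell$.

Take $\Y=\Yh$ and $z_a=\|\bar v_a\|^2\in[0,1]$. For $a\in\cB$, the diagonal block $C_a$ contributes
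$\ell_a(\ell_a-\kappa)z_a-\kappa V_a$ to the objective. A small block has trace $V_a$, so it contributes
at most $(\ell_a-\kappa)V_a\le-\eps LV_a$. Let $\Gamma'=\sum_{a\text{ large}}\ell_a^2(1-z_a)$, which is the
$\ell_1$ error on the large diagonal blocks. A large cluster has $\ell_a-\kappa\ge\frac\eps2\ell_a$.
Optimality therefore gives
\[
f^*-2U\le\ip{\J-\kappa\I}{\Yh}\le f^*-\tfrac\eps2\Gamma'-\eps LV+\Gamma.
\]
Adding twice the inequality of Proposition~\ref{prop:cross}, we get
\begin{equation}\label{eq:three}
\tfrac\eps2\Gamma'+\tfrac\eps3LV+\Gamma\le2U+2\Xi.
\end{equation}
For $i,j\in C_a$, Fact~\ref{fact:tri} gives
$|\widehat Y_{ij}-z_a|=|\ip{w_i}{v_j}+\ip{\bar v_a}{w_j}|\le t_i+t_j$. So a small or borderline block adds
at most $4\ell_aV_a\le5LV_a$ to $\gamma$. By \eqref{eq:three}, on $\Omega_0$,
\begin{equation}\label{eq:oracle}
\gamma\le\Gamma+\Gamma'+5LV\le\frac{30}\eps(U+\Xi)\le\frac{2000}{\eps^2}(\Xi+\Upsilon).
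\end{equation}

\textbf{The bound in expectation.} Condition \eqref{eq:snr} implies $L\ge K\eps^{-4}$. Together with
$I_\tau\le2p$, this gives $\Prob(\Omega_a^c)\le\frac{\eps^2}{4000}e^{-\ell_aI_\tau}$. Take expectations in
\eqref{eq:oracle} and apply Lemma~\ref{lem:tail}. Since $\gamma\le n^2$ always, the event $\Omega_0^c$ adds
at most $3n^{-2}$.

\textbf{The bound in probability.} The events $\Omega_0$ and $\Omega_a$, $a\in\cB$, all hold except with
probability $6nL^{-5}$, and then $\Upsilon=0$. Put $b_a=\ell_ae^{-\ell_aI_\tau/(1+2r)}$ and
$\cB_1=\{a\in\cB:b_a<\sqrt{\ell_a}\}$. For $a\in\cB_1$ we have $\ell_ae^{-\ell_aI_\tau}\le L^{-r}b_a$. By
Lemma~\ref{lem:tail} and Markov's inequality,
$2000\eps^{-2}\sum_{a\in\cB_1}\ell_aN_a\le\sum_{a\in\cB_1}\ell_ab_a$ except with probability $L^{-r}$. For
$a\in\cB\setminus\cB_1$, the same lemma gives
\[
\Prob\big(2000\eps^{-2}N_a>b_a\big)\le\exp\Big[\frac{\eps^2b_a}{4000}-\frac{\eps^2b_a}{2000}\Big]
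\le e^{-\eps^2\sqrt L/4000}.
\]
A union bound and \eqref{eq:oracle} finish the proof. \qed

\subsection{Preliminaries and proof of Fact \ref{fact:tri}}

Let $\lambda=C_0\sqrt d$. By \eqref{eq:snr} and the choice of $K$, for all $\ell\ge L$,
\begin{equation}\label{eq:num1}
\lambda\le\frac{\eps hL}{100},\qquad
\frac{C_0}{h}\le\frac{C_0^2p}{h^2}\le\frac{\eps^2\ell}{2\cdot10^4}.
\end{equation}
In particular $Lp\ge1$, so Lemma~\ref{lem:dec} applies as claimed, and
\begin{equation}\label{eq:num2}
\max\big\{C_0,\ C_0\sqrt{2p\ell},\ 4C_0p/h\big\}\le h\ell/100.
\end{equation}

To prove Fact~\ref{fact:tri}, put $v_0=0$. The linear constraints of \eqref{eq:sdp} imply that
$\delta(i,j)=\|v_i-v_j\|^2$ obeys the triangle inequality on $\{0,1,\dots,n\}$. Hence
\[
2\,|\ip{v_i-v_{i'}}{v_j-v_{j'}}|=|\delta(i,j')-\delta(i',j')+\delta(i',j)-\delta(i,j)|\le2\delta(i,i').
\]
For $i\in C_a$, let $i'$ be uniform on $C_a$ if $a\in\cB$, and let $i'=0$ otherwise. Let $t_i$ be the mean of
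$\delta(i,i')$. Then $\sum_{i\in C_a}t_i$ equals $2V_a$ in the first case and $V_a$ in the second. Average the
display over $i'$, with $j'$ either drawn independently in the same way for $j$ or equal to $0$. This gives
the two bounds. \qed

\subsection{Proof of Proposition \ref{prop:cross}}

Let $\Wo$ be $\W$ with its diagonal blocks set to zero. On $\Omega_0$ we have $\Wo=\W_0+\R+\R^\top$ with
$\op{\W_0}\le\lambda$. Let $\G$ be the Gram matrix of the $w_i$, which has trace $V$. The main step does not
use the triangle inequalities, and we will need it again in Section~\ref{sec:proofstd}.

\begin{lem}\label{lem:cross}
On $\Omega_0$, every $\Y\succeq0$ with $0\le\Y\le\J$ satisfies
\[
\sum_{i\not\sim j}(A_{ij}-\tau)Y_{ij}\le-2h\Gamma+\frac{\eps hL}{50}V+2\ip\R\G+2h\Xi.
\]
\end{lem}

\begin{proof}
By Model~\ref{mdl:adv}, the left side is at most $\ip\Wo\Y-(\tau-q)\Gamma+2m$. Let
$\Pj=\sum_{a\in\cB}\ell_a^{-1}\one_{C_a}\one_{C_a}^\top$, so that $\G=(\I-\Pj)\Y(\I-\Pj)$. Every symmetric $\M$
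then satisfies
\begin{equation}\label{eq:split}
\ip\M\Y=\ip\M\G+\ip{\M\Pj+\Pj\M}\Y-\ip{\Pj\M\Pj}\Y.
\end{equation}
We bound the three terms for $\M=\Wo$. The first is at most $\lambda V+2\ip\R\G$. The matrix $\Pj\Wo\Pj$
vanishes on the diagonal blocks, and its entries are at least $-\lambda/L$ because $\R\ge0$. So
$-\ip{\Pj\Wo\Pj}\Y\le\lambda\Gamma/L$.

For the middle term, put $\X=\Wo\Pj$. Then $X_{ij}=W(i,C_b)/\ell_b$ if $j\in C_b$, $b\in\cB$ and $i\notin C_b$,
and $X_{ij}=0$ otherwise. Let $\mu=\tau-q-4h\in(0,\Delta)$ and $Q_{ij}=\ind(X_{ij}>h,\ X_{ji}>h)$. Considering
the cases $Q_{ij}=0$ and $Q_{ij}=1$, we see that
\[
X_{ij}+X_{ji}\le\mu+h+\mu Q_{ij}+(X_{ij}-\mu)_++(X_{ji}-\mu)_+.
\]
By \eqref{eq:zeta}, $\sum_{i,j}(X_{ij}-\mu)_+\le h\sum_{b\in\cB}\ell_bN_b$. Therefore
\[
\ip{\X+\X^\top}\Y\le(\mu+h)\Gamma+\mu\ip\Q\Y+2h\sum_{b\in\cB}\ell_bN_b.
\]

It remains to bound $\ip\Q\Y$. Fix $b\in\cB$, and let $E$ be the set of $i\notin C_b$ with $W(i,C_b)>h\ell_b$.
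Then
\[
h\ell_b|E|\le\one_E^\top\Wo\one_{C_b}\le\lambda\sqrt{|E|\ell_b}+C_0(|E|+\ell_b)
\le\tfrac12h\ell_b|E|+\frac{\lambda^2}h+C_0\ell_b.
\]
By \eqref{eq:num1}, $|E|\le2\lambda^2/(h^2L)+2C_0/h\le\eps^2L/100$. So each row and column of the symmetric
matrix $\Q$ has at most $\eps^2L/100$ ones, and $\op\Q\le\eps^2L/100$. The entries of $\Q\Pj$ are at most
$\eps^2/100$ and vanish on the diagonal blocks, and $\Pj\Q\Pj\ge0$. Applying \eqref{eq:split} to $\Q$ and using
$\mu\eps\le h$ gives
\[
\mu\ip\Q\Y\le\frac{\eps hL}{100}V+\frac{\eps h}{50}\Gamma.
\]
Now add the bounds. The coefficient of $\Gamma$ is $-3h+\frac{\eps h}{50}+\frac\lambda L\le-2h$, and that of $V$
is $\lambda+\frac{\eps hL}{100}\le\frac{\eps hL}{50}$.
\end{proof}

Let $\Y$ be feasible for \eqref{eq:sdp}. Evaluate the quadratic form of $\Lap((\A-\tau\J)\circ\Y)$ at
$\one_{C_a}$ and sum over all $a$. This shows that the left side in Lemma~\ref{lem:cross} is nonnegative. By
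Fact~\ref{fact:tri} and the bound on the rows of $\R$,
\[
2\ip\R\G\le2C_0\sum_it_i\le4C_0V\le4\lambda V\le\frac{\eps hL}{25}V.
\]
Hence $2h\Gamma\le\frac{3}{50}\eps hLV+2h\Xi$, which implies the proposition. \qed

\subsection{Proof of Proposition \ref{prop:core}}

Write $C=C_a$, $\ell=\ell_a$ and $\theta=h/(4p)$. In this subsection $\W_C=\W_0+\R+\R^\top$ is the decomposition
given by $\Omega_a$.

\begin{lem}\label{lem:lap}
On $\Omega_a$, for all $S\subseteq C$ and $x\in\mathbb R^S$ with $\sum_ix_i=0$,
\[
x^\top\Lap(\A^0_S)x\ge\sum_{i\in S}\Big[(1-\theta)A^0(i,S)-\frac{h\ell}{50}\Big]x_i^2.
\]
\end{lem}

\begin{proof}
We have $x^\top\A^0_Sx=x^\top\W_Sx-p\|x\|^2$. Since $2x_ix_j\le x_i^2/\theta+\theta x_j^2$,
\[
x^\top\W_Sx\le C_0\sqrt{2p\ell}\,\|x\|^2+\sum_{i,j\in S}R_{ij}\Big(\frac{x_i^2}\theta+\theta x_j^2\Big)
\le\frac{h\ell}{50}\|x\|^2+\theta\sum_{j\in S}A^0(j,S)x_j^2,
\]
where we used \eqref{eq:num2}. Subtract this from $\sum_iA^0(i,S)x_i^2$.
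\end{proof}

Let $T_0$ consist of the nodes $i\in C$ that have $\zeta_{ia}>1$ or lie in more than $h\ell/8$ exceptional pairs
inside $C$. Then $|T_0|\le N_a+16m_a/(h\ell)$. Start from $T=T_0$. While some $i\in C\setminus T$ has
$W(i,T)>h\ell$, add it to $T$. Each step raises $\one_T^\top\W\one_T$ by more than $2h\ell$. On the other hand,
by \eqref{eq:num2}, every $T\subseteq C$ satisfies
\[
|\one_T^\top\W\one_T|\le\big(C_0\sqrt{2p\ell}+2C_0\big)|T|\le0.03\,h\ell|T|.
\]
The number $u$ of steps thus obeys $2u\le0.03(2|T_0|+u)$, and the final set has $|T|\le2|T_0|$.

If $|T|>\eps\ell/2$, take $S_a=\emptyset$. Otherwise take $S_a=S:=C\setminus T$. In both cases
$\ell-|S_a|\le4|T_0|/\eps$, which gives the size bound. We check \eqref{eq:conn} in the second case. Each
$i\in S$ has $W(i,C)\ge-(p-\tau-3h)\ell$ and $W(i,T)\le h\ell$. Therefore
\[
A^0(i,S)=p(|S|-1)+W(i,C)-W(i,T)\ge\tau|S|+2h\ell-(p-\tau)|T|-1\ge\tau|S|+h\ell.
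\]
Since $\theta(\tau|S|+h\ell)\le h\ell/4$, every bracket in Lemma~\ref{lem:lap} is at least $\tau|S|+h\ell/2$. The
edges of $\A^0_S$ that are missing from $\A_S$ form a graph of maximum degree at most $h\ell/8$. Its Laplacian
has norm at most $h\ell/4$, so \eqref{eq:conn} follows. \qed

\section{Proof of Theorem \ref{thm:std}}\label{sec:proofstd}

Both parts follow from one inequality, in which the thresholds inside and between clusters may differ.

\begin{prop}\label{prop:two}
Under the assumptions of Theorem~\ref{thm:std}(a), let $\tau_1,\tau_2\in[q+5h,p-5h]$ and
$I'=(1-\eps)\min\{D(\tau_1+4h\|p),D(\tau_2-4h\|q)\}$. There is a random variable $Z$ with $\E Z\le hnLe^{-LI'}$
such that every $\Y$ that is feasible for \eqref{eq:std} satisfies
\begin{equation}\label{eq:two}
\sum_{i\sim j}(A_{ij}-\tau_1)(Y_{ij}-1)+\sum_{i\not\sim j}(A_{ij}-\tau_2)Y_{ij}\le Z-h\|\Y-\Ys\|_1.
\end{equation}
\end{prop}

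\begin{proof}
In \eqref{eq:zeta}, use $\tau_1$ for $i\in C_a$ and $\tau_2$ for $i\notin C_a$. The proofs of Lemma~\ref{lem:tail}
and of the first claim of Lemma~\ref{lem:exp} never use that the two thresholds agree, so both hold with $I'$.
Lemma~\ref{lem:cross} holds with $\tau_2$.

The $v_i$ are now unit vectors with nonnegative inner products. Hence $\|w_i\|^2\le2$, and
$1-Y_{ij}=\frac12\|w_i-w_j\|^2$ for $i\sim j$. It follows that $\|\Y-\Ys\|_1=\Gamma+\sum_a\ell_aV_a$.

Let $g_j$ be the number of neighbors of $j$ in $\A^0$ outside its own cluster. On $\Omega_0$,
\[
2\ip\R\G\le\sum_{i,j}R_{ij}\big(d^{1/2}\|w_i\|^2+d^{-1/2}\|w_j\|^2\big)\le4\lambda V+2\sum_j(g_j-3d)_+.
\]
By Lemma~\ref{lem:cross}, the second sum in \eqref{eq:two} is then at most
$-2h\Gamma+hLV+2h\Xi+2\sum_j(g_j-3d)_+$.

For $i\in C_a$ we have $A^0(i,C_a)\ge(\tau_1+4h)\ell_a-1-h\ell_a\zeta_{ia}$. On $\Omega_a$, apply
Lemma~\ref{lem:lap} with $S=C_a$ to each coordinate of the vectors $w_i$. As $\A_{C_a}\ge\A^0_{C_a}$, we obtain
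\begin{align*}
\sum_{i,j\in C_a}(A_{ij}-\tau_1)(1-Y_{ij})&\ge\ip{\Lap(\A^0_{C_a})}{\G_{C_a}}-\tau_1\ell_aV_a\\
&\ge h\ell_a\sum_{i\in C_a}(2-\zeta_{ia})\|w_i\|^2\ \ge\ 2h\ell_aV_a-2h\ell_aN_a.
\end{align*}
If $\Omega_a$ fails, the left side is still at least $-\tau_1\ell_aV_a\ge2h\ell_aV_a-\ell_a^2$. Since
$LV\le\sum_a\ell_aV_a$, inequality \eqref{eq:two} holds with
\[
Z=4h\Xi+2\sum_j(g_j-3d)_++\Upsilon+2n^2\,\ind(\Omega_0^c).
\]
We have $\E(g_j-3d)_+\le\E e^{g_j-3d}\le e^{(e-4)d}\le e^{-d}$ and $d\ge2Lp\ge LI'$. Also $LI'\ge1$, so
$\ell e^{-\ell I'}$ decreases for $\ell\ge L$. Thus $\E Z\le(hnL/1000+11n)e^{-LI'}\le hnLe^{-LI'}$, because
$hL\ge100$.
\end{proof}

\textbf{Part (a).} Take $\tau_1=\tau_2=\tau$ and $\Y=\Yt$. The left side of \eqref{eq:two} is
$\ip{\A-\tau\J}{\Yt-\Ys}$, which is nonnegative by optimality. So $\|\Yt-\Ys\|_1\le Z/h$.

\textbf{Part (b).} Fix $\eps\le\frac1{30}$ and take $L=\ell$, so that \eqref{eq:snr} eventually holds. The function
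$\logit$ is concave on $(0,\frac12]$. Comparing derivatives in $y$ therefore shows that
\begin{equation}\label{eq:asym}
D(q+y\|q)\ge D(p-y\|p)\qquad(0\le y\le\Delta).
\end{equation}
So part (a) gives the upper bound $n\ell\exp[-(1-\eps)\ell D(\tau+4h\|p)]$.

For the lower bound, we first show that the optimal value exceeds the value of $\Ys$. Fix $H_a\subset C_a$ with
$|H_a|=\lfloor\eps\ell/2\rfloor$, and let $u=\ell-|H_a|$. Let $E_a$ be the set of $i\in H_a$ with
$A(i,C_a\setminus H_a)\le(\tau-h)u$. Modify $\Ys$ by making every node of every $E_a$ a singleton. The pairs between
$E_a$ and $C_a\setminus H_a$ raise the objective by at least $2hu|E_a|$. The edges inside $H_a$ are independent of
$E_a$. Given $E_a$, the pairs inside $H_a$ thus lower the objective by at most $\Delta|H_a||E_a|\le h\ell|E_a|/2$ in
expectation. Put $D_1=D(\tau-h\|p)$. By Lemma~\ref{lem:bin} in Appendix~\ref{app:bin},
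\begin{equation}\label{eq:gain}
\E\ip{\A-\tau\J}{\Yt-\Ys}\ge h\ell\sum_a\E|E_a|\ge\frac{\eps}{32}\,hn\ell\,
\exp\big[-\ell D_1-3\sqrt{2\ell D_1}\big].
\end{equation}

Next apply Proposition~\ref{prop:two} with $\tau_1=\tau-10h$ and $\tau_2=\tau+10h$. It gives
\[
\ip{\A-\tau\J}{\Yt-\Ys}\le Z+9h\|\Yt-\Ys\|_1.
\]
By \eqref{eq:asym} and convexity,
$I'=(1-\eps)D(\tau-6h\|p)\ge(1-\eps)\frac{1+12\eps}{1+2\eps}D_1\ge(1+\eps)D_1$. Since
$\ell D_1\ge\SNR_\ell/8\to\infty$, the term $\E Z$ is negligible compared with the right side of \eqref{eq:gain}.
Hence $\E\|\Yt-\Ys\|_1\ge n\ell\exp[-(1+o(1))\ell D_1]$.

By \eqref{eq:scale} below, the ratios of $D_1$ and of $D(\tau+4h\|p)$ to $D(\tau\|p)$ tend to one as $\eps\to0$,
uniformly in $p$ and $q$. As $\eps$ is arbitrary and $\|\Ys\|_1=n\ell$, part (b) follows. \qed

\appendix

\section{Technical lemmas}\label{app:tech}

\subsection{Proof of Lemma \ref{lem:exp}}\label{app:exp}

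The lower bound on $I_\tau$ follows from $D(x\|y)\ge(x-y)^2/(2\max\{x,y\})$. If $p\le\frac34$, then
$I_\tau\le D(0\|p)\le2p$. Otherwise $q>\frac14$, and $I_\tau\le D(1\|q)\le\log4\le2p$.

We next show that for $x,y\in(0,1)$ and $t\in[0,1)$,
\begin{equation}\label{eq:scale}
D\big(y+t(x-y)\,\|\,y\big)\ge\phi(t)D(x\|y),\qquad\phi(t):=t+(1-t)\log(1-t).
\end{equation}
Call the left side $f(t)$, and let $y_u=(1-u)y+ux$. The function
$(1-u)f''(u)=(x-y)^2\big(\frac{1-u}{y_u}+\frac{1-u}{1-y_u}\big)$ is non-increasing on $[0,1)$, and so is
$(t-u)_+/(1-u)$. Their integrals are $f(1)$ and $\phi(t)$, and the integral of their product is $f(t)$.
Chebyshev's integral inequality gives \eqref{eq:scale}.

The stated $\tau$ has $\tau-q=(1-10\eps)(\tau^*-q)+5h$ and $p-\tau=(1-10\eps)(p-\tau^*)+5h$. So \eqref{eq:param}
holds, and $I_\tau\ge(1-\eps)\phi(1-10\eps)D^*\ge(1-10\eps\log\frac1\eps)D^*$. \qed

\subsection{Proof of Lemma \ref{lem:tail}}

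The first inequality is Jensen's. Write $\ell=\ell_a$, $D_{\rm in}=D(\tau+4h\|p)$ and $D_{\rm out}=D(\tau-4h\|q)$.
For $i\notin C_a$, use the Chernoff bound with tilt $\logit(\tau-4h)-\logit q\ge h/p$. Since $h^2\ell/p\ge4$, it gives
\[
\Prob(\zeta_{ia}>t)\le e^{-\ell D_{\rm out}-4t}\quad(t\ge0),\qquad\text{and so}\qquad
\E e^{2\zeta_{ia}}\le1+e^{-\ell D_{\rm out}}.
\]
For $i\in C_a$, the tilt $\logit p-\logit(\tau+4h)\ge h/p$ gives the same bounds with $D_{\rm in}$. Here there are
only $\ell-1$ summands, which does no harm because the moment generating function of a centered variable is at least
one.

Finner's inequality \cite{Fin} states that $\E\prod_if_i\le\prod_i(\E f_i^2)^{1/2}$ for nonnegative functions $f_i$ of
independent variables, provided each variable enters at most two of them. Each edge enters at most two of
$\zeta_{1a},\dots,\zeta_{na}$. Therefore
\[
\log\E e^{N_a}\le\tfrac12\big(\ell e^{-\ell D_{\rm in}}+ne^{-\ell D_{\rm out}}\big).
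\]

To remove the factor $n$, put $x=h/q$ and $y=n/\ell$. We have
$D_{\rm out}\ge\int_0^h\log(1+u/q)\,du\ge\frac h2\log(1+x)$. Condition \eqref{eq:snr} gives
$h\ell\ge K\eps^{-2}\max\{1,y/x\}$, and concavity gives $\max\{1,y/x\}\log(1+x)\ge\log(1+y)$. So
$\frac\eps2\ell D_{\rm out}\ge\log(n/\ell)$. With $D_{\min}=\min\{D_{\rm in},D_{\rm out}\}$, we conclude that
\[
\log\E e^{N_a}\le\ell e^{-(1-\eps/2)\ell D_{\min}}=\ell e^{-\ell I_\tau}e^{-\eps\ell D_{\min}/2}.
\]
Finally $\ell D_{\min}\ge\ell h^2/(2p)\ge K/(2\eps^2)$, and $e^{-K/(4\eps)}\le\eps^2/4000$. \qed

\subsection{Proof of Lemma \ref{lem:dec}}

In this proof $d$ is the parameter of the lemma. Suppose first that $d\ge\log n'$. Consider a symmetric $n'\times n'$
matrix with independent centered entries bounded by one, whose variances sum to at most $d$ in each row. By
\cite[Corollary 3.12 and Remark 3.13]{BvH}, its norm exceeds $C\sqrt d+t$ with probability at most $n'e^{-t^2/C}$, for a
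universal $C$. Take $t=\sqrt{6Cd}$ and $\R=0$.

Now suppose that $d<\log n'$. Let $\M'$ be an $n'\times n'$ matrix of independent Bernoulli entries whose largest mean is
$d/n'$. By \cite[Theorem 2.6]{LLV} with $r=5$, with probability at least $1-3(n')^{-5}$ its positions split into classes
$\mathcal N,\mathcal R,\mathcal C$ with the following properties. (A subscript sets the entries outside a class to zero.)
\begin{itemize}
\item $\op{(\M'-\E\M')_{\mathcal N}}\le C\sqrt d$.
\item Each row of $\M'_{\mathcal R}$ and each column of $\M'_{\mathcal C}$ has at most $160$ ones.
\item $\mathcal R$ meets at most $n'/d$ columns, and $\mathcal C$ meets at most $n'/d$ rows.
\end{itemize}
Apply this to the upper triangular part $\M^+$ of $\M$, with an extra $\mathrm{Bern}(d/n')$ entry at position $(1,1)$.
Removing that entry changes the norm by at most one. Put $\R=\M^+_{\mathcal R}+(\M^+_{\mathcal C})^\top$. Then
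$\W_0=\M-\E\M-\R-\R^\top$ is the sum of
\[
(\M^+-\E\M^+)_{\mathcal N}-(\E\M^+)_{\mathcal R\cup\mathcal C}
\]
and its transpose. The subtracted matrix has at most $2(n')^2/d$ nonzero entries, each at most $d/n'$, so its Frobenius
norm is at most $\sqrt{2d}$. Since $(n')^{-5}\le(n')^{-4}e^{-d}$, the lemma follows. \qed

\subsection{A binomial estimate}\label{app:bin}

\begin{lem}\label{lem:bin}
Let $0<x<p\le\frac12$ and $u\ge3$, and let $\pi_x$ denote the law $\mathrm{Bin}(u,x)$. There is a set $\mathcal J$ of
integers $j\le ux$ such that $\pi_x(\mathcal J)\ge\frac18$ and, for all $j\in\mathcal J$,
\[
\pi_p(j)\ge\pi_x(j)\exp\big[-uD(x\|p)-3\sqrt{2uD(x\|p)}\big].
\]
\end{lem}

\begin{proof}
Let $\sigma^2=ux(1-x)$, and let $\mathcal J$ consist of the integers $j\ge0$ in $[ux-3\sigma,ux]$. A $\mathrm{Bin}(u,y)$
variable with $y>1/u$ is at least its mean with probability more than $\frac14$ \cite{GM}. Taking $y=1-x$ and using
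Chebyshev's inequality, we get $\pi_x(\mathcal J)\ge\frac14-\frac19\ge\frac18$. With $\vartheta=\logit p-\logit x$,
\[
\log\frac{\pi_p(j)}{\pi_x(j)}=-uD(x\|p)+\vartheta(j-ux).
\]
As a function of $\logit y$, the divergence $D(x\|y)$ has second derivative $y(1-y)$, which is at least $x(1-x)$ for
$x\le y\le p$. So $\vartheta^2\sigma^2\le2uD(x\|p)$, and the claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:round}}\label{app:round}

By the constraints of \eqref{eq:sdp}, $\rho(i,j)=1-\widehat Y_{ij}$ obeys the triangle inequality. Let $\bar\rho(j)$ be the
average of $\rho(i,j)$ over $i\in C_a$. Then
\[
|\bar\rho(j)-\bar\rho(j')|\le\rho(j,j')\le\bar\rho(j)+\bar\rho(j'),\qquad
\sum_{j\in C_a}\bar\rho(j)+\sum_{j\notin C_a}(1-\bar\rho(j))=\frac{\gamma_a}{\ell_a}.
\]
Let $O_1=\{j:\bar\rho(j)\le\frac1{12}\}$ and $O_2=\{j:\bar\rho(j)\le\frac{11}{12}\}$. The number
$\nu=|C_a\setminus O_1|+|O_2\setminus C_a|$ is at most $12\gamma_a/\ell_a$. If $\nu\ge\ell_a/2$, then
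$\mis_a\le\ell_a\le2\nu$ and we are done.

Otherwise $|O_2\setminus O_1|\le\nu<|O_1|$. Pick $i\in O_1$, so that $B(i,\frac16)\supseteq O_1$. Some kept ball
$B(u,\frac13)$ meets $B(i,\frac13)$, where $u$ equals $i$ or was scanned before it. Then
$\bar\rho(u)\le\frac1{12}+\frac23=\frac34$, so $B(u,\frac16)\subseteq O_2$. By the scanning order this ball has at least
$|O_1|$ nodes, so it meets $O_1$, and $\bar\rho(u)\le\frac14$. It follows that $O_1\subseteq B(u,\frac13)\subseteq O_2$.
Hence $\mis_a\le\nu$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Choose disjoint sets $C_a^0$ and $H_a$, $a\le g$, of sizes $n_a$ and $\lceil\eps n_a\rceil$. The cluster $C_a$ contains
$C^0_a$, and each $j\in H_a$ joins it according to an independent fair coin. All other nodes are singletons.

Fix $i\in C_a^0$ and $j\in H_a$, and condition on all coins except that of $j$. The law of the graph depends on this coin
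only through the edges from $j$ to the other $u$ members of $C_a$, where $3\le u\le(1+\eps)n_a$. Their number is a
sufficient statistic, so
\[
\E|\widehat Y_{ij}-Y^*_{ij}|\ge\tfrac12\sum_y\min\{\pi_p(y),\pi_q(y)\}.
\]
Use Lemma~\ref{lem:bin} with $x=\tau^*$. For $y\le u\tau^*$ we also have $\pi_q(y)\ge\pi_{\tau^*}(y)e^{-uD^*}$. So the right
side is at least $\frac1{16}\exp[-(1+\eps)n_aD^*-5\sqrt{n_aD^*}]$. Sum over the at least $\eps n_a^2$ pairs $(i,j)$ and
over $a$. The worst partition is at least as bad as the average, which proves the first claim.

Given disjoint sets instead, let $\widehat Y_{ij}$ indicate that $i$ and $j$ lie in the same set. Let $\widehat C$ attain
$\mis_a$. A pair in $C_a^0\times H_a$ is estimated wrongly only if one of its nodes lies in
$\widehat C\,\triangle\,C_a$. There are at most $n_a\mis_a$ such pairs, and the second claim follows. \qed

\section{Proof of Proposition \ref{prop:fail}}\label{app:fail}

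Call $i\in C$ \emph{exposed} if it has at most $\alpha$ neighbors in $C$ and exactly one neighbor $j\notin C$, and $j$ has
degree one. By independence and Markov's inequality, this has probability at least
$\frac12\cdot\frac n2q(1-q)^{3n/2}\ge\frac12e^{-6}$.

Let $v_1,\dots,v_n$ be Gram vectors of $\Yt$, and let $\bar v$ be their average over $C$. Fix an exposed $i$ and its neighbor
$j$. Let $\xi$ be a unit vector orthogonal to all the $v_u$, and let $\eta=1/(4\alpha)$. Replace $v_j$ by $\xi$ and $v_i$ by
$\sqrt{1-\eta^2}\,v_i+\eta\xi$. The new Gram matrix is feasible for \eqref{eq:std}, so the objective cannot increase. This
means that
\[
\widetilde Y_{ij}-\tau\sum_{u\ne j}\widetilde Y_{ju}
\ge(1-\tau)\eta-\big(1-\sqrt{1-\eta^2}\big)\sum_{u\ne i,j}(A_{iu}-\tau)\widetilde Y_{iu}
\ge\frac\eta2-\eta^2\alpha=\frac1{16\alpha}.
\]
Since $\tau\ge1/|C|$ and $\Yt\ge0$, the left side is at most $\ip{v_i-\bar v}{v_j}\le\|v_i-\bar v\|$. Finally,
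$\sum_{i,i'\in C}(1-\widetilde Y_{ii'})=|C|\sum_{i\in C}\|v_i-\bar v\|^2$. Taking expectations gives the claim with
$c=e^{-6}/2048$. \qed

\begin{thebibliography}{99}\small
\bibitem{ACX} N. Ailon, Y. Chen, H. Xu. Iterative and active graph clustering using trace norm minimization without
cluster size constraints. \emph{J. Mach. Learn. Res.} 16, 2015.
\bibitem{AK} N. Alon, N. Kahale. A spectral technique for coloring random 3-colorable graphs. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{AV} B. Ames, S. Vavasis. Convex optimization for the planted $k$-disjoint-clique problem. \emph{Math. Program.} 143, 2014.
\bibitem{ARV} S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. \emph{J. ACM} 56, 2009.
\bibitem{BvH} A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries.
\emph{Ann. Probab.} 44, 2016.
\bibitem{BFK} N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, R. Schwartz. Min-max graph
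partitioning and small set expansion. \emph{SIAM J. Comput.} 43, 2014.
\bibitem{DHLSS} J. Ding, Y. Hua, K. Lindberg, D. Steurer, A. Storozhenko. Rate-optimal community detection near the KS
threshold via node-robust algorithms. arXiv:2511.16613, 2025.
\bibitem{FC} Y. Fei, Y. Chen. Exponential error rates of SDP for block models: Beyond Grothendieck's inequality.
\emph{IEEE Trans. Inform. Theory} 65, 2019. arXiv:1705.08391.
\bibitem{FC2} Y. Fei, Y. Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly.
arXiv:1904.09635, 2019.
\bibitem{FK} U. Feige, J. Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. System Sci.} 63, 2001.
\bibitem{Fin} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
\bibitem{GMZZ} C. Gao, Z. Ma, A. Zhang, H. Zhou. Achieving optimal misclassification proportion in stochastic block models.
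\emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{GiV} C. Giraud, N. Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means.
\emph{Math. Stat. Learn.} 1, 2018.
\bibitem{GM} S. Greenberg, M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation.
\emph{Statist. Probab. Lett.} 86, 2014.
\bibitem{GV} O. Gu\'edon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality.
\emph{Probab. Theory Related Fields} 165, 2016.
\bibitem{GFL} S. Guo, E. X. Fang, J. Lu. Tightness and error exponents of SDP with logarithmically many communities.
arXiv:2610.09303, 2026.
\bibitem{HWX} B. Hajek, Y. Wu, J. Xu. Information limits for recovering a hidden community.
\emph{IEEE Trans. Inform. Theory} 63, 2017.
\bibitem{HLL} P. Holland, K. Laskey, S. Leinhardt. Stochastic blockmodels: First steps. \emph{Social Networks} 5, 1983.
\bibitem{LLV} C. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs.
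\emph{Random Structures Algorithms} 51, 2017. arXiv:1506.00669.
\bibitem{MMV} K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Learning communities in the presence of errors. \emph{COLT}, 2016.
\bibitem{MMT} T. McKenzie, H. Mehta, L. Trevisan. A new algorithm for the robust semi-random independent set problem.
\emph{SODA}, 2020.
\bibitem{MPZ} C. S. Mukherjee, P. Peng, J. Zhang. Recovering unbalanced communities in the stochastic block model with
application to clustering with a faulty oracle. arXiv:2202.08522, 2022.
\bibitem{ZZ} A. Zhang, H. Zhou. Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.} 44, 2016.
\bibitem{ZC} M. Zurek, Y. Chen. Gap-free clustering: Sensitivity and robustness of SDP. arXiv:2308.15642, 2023.
\end{thebibliography}

\end{document}
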